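# Fully Dynamic k-Cover in Hypergraphs: The 1/2 Threshold and the Cost of Crossing It

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-cover problem asks for $k$ nodes of a hypergraph that together meet as many hyperedges as possible. We study it when node–hyperedge incidences are inserted and deleted in an unweighted hypergraph of size at most $N$.

For every integer $1\le p\le\log_2N$, we give a deterministic data structure with amortized update time $N^{1/p}\,\mathrm{polylog}\,N$ and approximation ratio $\frac12+\frac1{100p}$. It maintains an estimate of the optimum, and on request it draws $k$ nodes that attain this ratio in expectation.

Conversely, assume the randomized Strong Exponential Time Hypothesis (SETH). For fixed $p$, every constant ratio above $\frac12+\frac1{4(p+1)}$ then needs $N^{1/p-o(1)}$ time per operation, even after polynomial preprocessing. Ratio $0.594$, and hence $1-1/e$, needs $N^{1-o(1)}$.

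Under SETH, the best ratio for estimating the optimum in time $N^\delta$ per operation is therefore $\frac12+\Theta(\delta)$ for $0<\delta<1$.

## 1 Introduction

Given a hypergraph $\mathcal H=(V,\mathcal E)$ and a budget $k$, the greedy algorithm finds in linear time $k$ nodes that cover at least $1-1/e$ times the optimal number of hyperedges. Nguyen, Thai, Thai, Vu and Dinh [19] identified $k$-cover as the common core of several network analysis problems. They showed that the greedy guarantee can be kept, up to $\epsilon$, while hyperedges arrive one by one. Their algorithm selects a node when a threshold test fires, and it stores only a *reduced sketch* of the hyperedges that are still uncovered. Selected nodes are never revisited, and discarded hyperedges are never recovered.

Networks also lose links, and then such decisions must be undone. For example, in the $k$-dominating set problem each vertex gives a hyperedge consisting of the vertices that dominate it. Deleting one edge can uncover a very large hyperedge and change the marginal gain of every node in it. Can the ratio $1-1/e$ be maintained much faster than by running greedy again? If not, which ratio can?

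Existing results leave both questions open. Dynamic covering algorithms [14, 21] spend time proportional to the largest hyperedge size. Dynamic submodular maximization reaches $\frac12-\epsilon$ under node updates [5, 17, 18]. Chen and Peng [8] showed that exceeding $\frac12$ needs polynomially many queries to a value oracle. However, an algorithm for $k$-cover can read the hypergraph, so an oracle lower bound does not apply to it.

In this paper we show that $\frac12$ is the threshold for explicit hypergraphs, assuming SETH. We also determine the exponent of the time needed to cross it, up to a constant factor. Our contributions are as follows.

- **An algorithm above $\frac12$** (Theorem 1). A stack of $p$ fractional reduced sketches gives ratio $\frac12+\frac1{100p}$ with amortized update time $N^{1/p}\,\mathrm{polylog}\,N$. In particular, polylogarithmic time suffices for ratio $\frac12+\Omega(1/\log N)$. Randomness is used only to round the output, so the updates may be chosen adaptively.
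- **A matching lower bound** (Theorem 2). Under SETH, a constant ratio above $\frac12+\frac1{4(p+1)}$ needs time $N^{1/p-o(1)}$ per operation. For ratio $0.594$ or more, recomputing from scratch is optimal up to a factor $N^{o(1)}$.
- **A tiling form of the distributed PCP** (Lemma 7). In known reductions from SETH, a satisfying assignment yields one small set inside a large test region, which barely affects coverage. We make it yield a partition of the entire region.

The lower bound uses insertions and deletions of nodes. It does not cover the restricted model in which only whole hyperedges are inserted and deleted.

## 2 Preliminaries

**Hypergraph.** Hyperedges are unweighted and may repeat. An *incidence* is a pair $(v,E)$ with $v\in E$. We write $\mathrm{Cov}(S)$ for the number of hyperedges that meet $S$, and $\mathrm{OPT}=\max_{|S|\le k}\mathrm{Cov}(S)$. A known number $N\ge2$ bounds $k$ and the numbers of nodes, hyperedges and incidences at all times.

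**Definition 1 (Dynamic $k$-cover).** The budget $k$ is fixed, and there are initially no incidences. An *update* inserts or deletes one incidence. An algorithm has ratio $\rho$ if it supports at least one of the following queries.

- A *value query* returns a number in $[\rho\,\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$.
- A *solution query* returns at most $k$ nodes whose expected coverage is at least $\rho\,\mathrm{OPT}$.

Inserting or deleting a whole node or hyperedge is a sequence of updates, one per incidence.

**Fractional solutions.** For $x\in\mathbb R_{\ge0}^V$, let $x(E)=\sum_{v\in E}x_v$ and
$$F(x)=\sum_{E}\bigl(1-e^{-x(E)}\bigr).$$
This standard relaxation (see [9]) is concave, and $F(0)=0$. We call $\|x\|_1$ the *mass* of $x$.

**Lemma 1.** Let $\|x\|_1\le k$. Make $k$ independent draws, each returning $v$ with probability $x_v/k$ and otherwise nothing. The resulting set $S$ satisfies $F(x)\le\mathbb E\,\mathrm{Cov}(S)\le\mathrm{OPT}$.

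*Proof.* A hyperedge $E$ is missed with probability $(1-x(E)/k)^k\le e^{-x(E)}$. ∎

**Hardness tools.** We use randomized SETH in the following form, which follows from the usual one by the sparsification lemma [15]. For every $\theta>0$ there is $c$ such that no bounded-error algorithm decides CNF formulas with $n$ variables and at most $cn$ clauses in time $O(2^{(1-\theta)n})$.

We also use Feige's theorem, in its version for all budgets.

**Lemma 2 (Feige [11]; see [12, 16]).** For every constant $\eta>0$, a polynomial-time algorithm maps a CNF formula $\varphi$ to a set $U$, a family $\mathcal F$ of subsets of $U$, and an integer $t$, with these properties.

- If $\varphi$ is satisfiable, some $t$ members of $\mathcal F$ cover $U$.
- Otherwise, for every $j\ge0$, any $j$ members cover at most a $1-e^{-j/t}+\eta$ fraction of $U$.

The sources state the second bound as $1-(1-1/t)^j+\eta$ for $j\le c_0t$, where $c_0$ is any constant and $t$ grows with the formula. Taking $c_0=\ln(1/\eta)$ and rescaling $\eta$ gives the form above.

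### 2.1 Applications and Related Work

**Table 1.** Fully dynamic results. Here $f$ is the largest hyperedge size.

| Work | Updates | Ratio | Amortized cost |
|---|---|---|---|
| [14] | hyperedges | constant | $O(f\log N)$ |
| [5, 17] | nodes | $\frac12-\epsilon$ | polylogarithmically many oracle calls, oblivious adversary |
| [8], general submodular functions | nodes | $\frac12+\epsilon$ | polynomially many oracle calls are necessary |
| Theorem 1 | incidences | $\frac12+\frac1{100p}$ | $N^{1/p}\,\mathrm{polylog}\,N$ |
| Theorem 2 (SETH) | nodes or incidences | $>\frac12+\frac1{4(p+1)}$ | $N^{1/p-o(1)}$ is necessary |
| Theorem 2 (SETH) | nodes or incidences | $\ge0.594$ | $N^{1-o(1)}$ is necessary |

**Dynamic covering.** Gupta, Krishnaswamy, Kumar and Panigrahi [14, Appendix G] maintain a constant-factor $k$-cover. Solomon and Uzrad [21] maintain an almost greedy set cover, also in time linear in $f$. Our bounds do not depend on $f$. Abboud et al. [2] prove SETH lower bounds for dynamic set cover, where every element must be covered. Those bounds give no constant gap for $k$-cover.

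**Submodular and influence maximization.** With insertions only, $1-1/e-\epsilon$ is achievable [8, 20]. Peng [20] proves SETH-hardness for fully dynamic influence maximization. In that problem, one update can change the reach of many nodes. We know of no earlier algorithm that exceeds $\frac12$ under node updates in time $N^\delta$ for arbitrarily small $\delta$.

**Sketches.** Ene et al. [10] maintain a linear sketch with polylogarithmic update time, from which a $(1-1/e-\epsilon)$-approximation can be computed. Under SETH, Theorem 2 shows that this final computation must take $N^{1-o(1)}$ time on some inputs.

## 3 Layered Thresholding Algorithm

A threshold rule picks nodes whose marginal gain is at least $\tau$. It ends with $k$ picks worth $k\tau$, or with coverage at least $\mathrm{OPT}-k\tau$. This gives ratio $\frac12$. We gain a second-order term by making small fractional picks in decreasing order of gain. If the order is restarted only $p$ times, these terms add up to $\Omega(\mathrm{OPT}/p)$.

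The design borrows several ideas. Discarding covered hyperedges and bounding the optimum by the residual gains come from [19]. Levels rebuilt at different rates appear in [17, 18], and descending thresholds in [4]. Capping weights to resist deletions is in the spirit of [7].

### 3.1 A Stack of Reduced Sketches

Fix an integer $1\le p\le\log_2N$. Let $\epsilon=c_*/p^2$, where $c_*>0$ is a small absolute constant. We keep one independent *run* for each threshold $\tau$ with
$$k\tau\in\{\tfrac13e^{\epsilon i}: i=0,1,\dots\},$$
up to the first one with $k\tau\ge N$. A run has levels $1,\dots,p$ and the parameters
$$Z=2k\tau,\qquad h=\lceil\epsilon\tau\rceil,\qquad R_j=N^{1-j/p},\qquad c_j=\frac{\epsilon Z}{R_j}\ \ (j<p),\qquad c_p=\infty.$$
Level $j$ has rebuild period $R_j$, cap $c_j$, and step size $\Delta_j=\min(\epsilon,c_j)$.

**State.** Level $j$ stores node weights $x^j_v$, hyperedge loads $y^j(E)$, a *bag* $B_j$ of incidences, and a clock. Put
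$$s_j(E)=\sum_{i\le j}y^i(E),\qquad W_j=\sum_E\bigl(1-e^{-s_j(E)}\bigr),$$
with $s_0=0$ and $W_0=0$. A hyperedge $E$ is *closed at level $j$* if $e^{-s_j(E)}\le\epsilon$ or $W_j\ge Z$.

Each node also has a *buffer* of recently inserted incidences. Between updates, every present incidence is in a buffer or in exactly one bag. In a bag it is labelled either *closed* or *dropped*.

**Building a level.** Level $j$ is built from a pool $X$ of incidences. During the build, the *gain* of a node is
$$g(v)=\sum_{(v,E)\in X}e^{-s_j(E)},$$
computed with the current loads. A node is *full* if $x^j_v\ge c_j$. To *raise* $v$, add $\Delta_j$ to $x_v^j$ and to $y^j(E)$ for every $(v,E)\in X$.

> **Algorithm 1: Build$(j)$**
>
> 1. Let $r$ be the least nonnegative integer with $\tau e^{\epsilon r}\ge N$. For $\lambda=\tau e^{\epsilon r},\tau e^{\epsilon(r-1)},\dots,\tau$, make one pass over the nodes of $X$. In this pass, raise each node $v$ as long as $v$ is not full, $g(v)\ge\lambda$, and $W_j<Z$.
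> 2. Move to $B_j$, labelled closed, all incidences of $X$ whose hyperedge is closed at level $j$.
> 3. Move to $B_j$, labelled dropped, all remaining incidences of nodes that are not full.

What remains in $X$ is the pool for level $j+1$. Nothing remains after level $p$, since $c_p=\infty$.

> **Algorithm 2: Update**
>
> 1. *Insertion of $(v,E)$.* Put it in the buffer of $v$, and stop if the buffer has fewer than $h$ incidences. Otherwise *release* $v$: move its buffer and all its dropped incidences into a new pool $X$, and add $h$ to every clock.
>
>    *Deletion of $(v,E)$.* Remove it from its buffer or bag, set $X=\emptyset$, and add $1$ to every clock.
> 2. Let $i$ be the least level whose clock is at least $R_i$. It exists because $R_p=1$.
> 3. Move $B_i,\dots,B_p$ into $X$. Reset the weights, loads and clocks of levels $i,\dots,p$ to zero.
> 4. If $i>1$, move to $B_{i-1}$, labelled closed, all incidences of $X$ whose hyperedge is closed at level $i-1$.
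> 5. Call Build$(i),\dots,$ Build$(p)$.

A deletion does not correct the loads of the levels before $i$. The caps will bound the resulting error.

We count arithmetic, including exponentials, at unit cost. Dictionaries are balanced search trees.

### 3.2 Analysis for an Arbitrary Threshold

**Lemma 3.** After every update, the following hold.

1. If $(v,E)$ is labelled closed in $B_j$, then $E$ is closed at level $j$.
2. If $v$ has dropped incidences, they lie in a single bag $B_j$, and $v$ has no incidence in a later bag. The numbers $e^{-s_j(E)}$ over these incidences each exceed $\epsilon$ and sum to less than $\tau$.
3. Each buffer has fewer than $\epsilon\tau$ incidences, and the clock of level $j$ is less than $R_j$.

*Proof.* Item 3 is immediate. Whenever a level at most $j$ is rebuilt, $B_j$ is emptied. Hence $s_j$ and $W_j$ do not change while an incidence stays in $B_j$. This proves item 1. It also preserves item 2 for nodes that have no incidence in the pool.

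Now let $v$ have an incidence in the pool after step 3 of Algorithm 2. Either $v$ was just released, or it had an incidence in $B_i\cup\dots\cup B_p$. In both cases it has no dropped incidence in an earlier bag.

Suppose Build$(j)$ drops incidences of $v$. Then $v$ leaves the pool entirely. Moreover $W_j<Z$, since otherwise all incidences would be closed. So the last pass left $g(v)<\tau$, and gains never increase during a build. The dropped incidences are not closed, so each contributes more than $\epsilon$. ∎

**Complexity analysis.** The cap lets only a small pool pass to the next level.

**Lemma 4.** A run has amortized update time $N^{1/p}\,\mathrm{polylog}\,N$.

*Proof.* We first show that Build$(j)$, for $j<p$, leaves at most $R_j/\epsilon^2$ incidences in the pool. If $W_j\ge Z$, it leaves none. Otherwise each surviving incidence belongs to a full node and contributes more than $\epsilon$ to its final gain. Their number is at most
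$$\frac1\epsilon\sum_{v\text{ full}}g(v)\le\frac1{\epsilon c_j}\sum_vx_v^j\,g(v)=\frac1{\epsilon c_j}\sum_Ey^j(E)e^{-s_j(E)}\le\frac{W_j-W_{j-1}}{\epsilon c_j}\le\frac{R_j}{\epsilon^2}.$$
The second inequality uses $ye^{-y}\le1-e^{-y}$.

By Lemma 3, a release moves at most $h+\tau/\epsilon\le h(1+\epsilon^{-2})$ incidences. It advances the clocks by $h$.

Consider a rebuild starting at level $i>1$. Its pool consists of survivors of the last build of level $i-1$ and of incidences released since that build. The clock of level $i-1$ is less than $R_{i-1}$, so the pool has size $O(R_{i-1}/\epsilon^2)$. For $i=1$ the same bound holds with $R_0=N$.

A build makes $O(\epsilon^{-1}\log N)$ passes. If $\Delta_j=c_j$, each node is raised at most once. Otherwise each raise multiplies the node's gain by $e^{-\epsilon}$, so it is raised $O(\epsilon^{-1}\log N)$ times. We charge the erasure of a level to its construction. Since $p$ and $1/\epsilon$ are polylogarithmic, the rebuild costs $R_{i-1}\,\mathrm{polylog}\,N$.

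Charge this cost to the at least $R_i$ units on clock $i$. Each unit is charged at most once per level, and $R_{i-1}/R_i=N^{1/p}$. A release follows $h$ insertions into its buffer, so the total number of units is at most the number of updates. ∎

**Solution guarantee analysis.** The solution of the run is $x=\sum_jx^j$. Write $W=W_p$, and define its *certified value* as
$$V_\tau=W-4p\epsilon k\tau.$$

**Lemma 5.** On the current hypergraph, $F(x)\ge V_\tau$.

*Proof.* Each load $y^j(E)$ is a sum of weights $x^j_v$ over incidences that were present when level $j$ was built. For $j=p$, none of them has been deleted since. For $j<p$, fewer than $R_j$ have been deleted, and each carried weight less than $c_j+\Delta_j\le2c_j$. The function $1-e^{-s}$ is increasing and $1$-Lipschitz on $s\ge0$. Hence
$$F(x)\ge W-\sum_{j<p}2c_jR_j\ge W-2p\epsilon Z.\qquad∎$$

For the next lemma assume $\mathrm{OPT}>0$, and normalize:
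$$w=\frac W{\mathrm{OPT}},\qquad\alpha=\frac{k\tau}{\mathrm{OPT}},\qquad\mu=\frac{\tau\|x\|_1}{\mathrm{OPT}}.$$
All constants hidden in $O(\epsilon)$ are absolute.

**Lemma 6.** If $0.4\le\alpha\le0.6$, then
$$w\ge e^{-\epsilon}\mu,\tag{1}$$
$$w\ge1-\alpha-2\epsilon,\tag{2}$$
$$2w\ge1-\alpha+\Bigl(1+\frac1{8p}\Bigr)\mu-\frac1{32p}-O(\epsilon).\tag{3}$$

*Proof.* View each raise as a continuous increase of $x_v^j$. Then $W_j$ grows at rate $g(v)$ per unit of mass. In a pass with threshold $\lambda$, this rate is at least $e^{-\epsilon}\lambda\ge e^{-\epsilon}\tau$. This proves (1).

Suppose $W\ge Z$. Then $w\ge2\alpha\ge0.8$, which gives (2). Also, (1) gives
$$2w-\tfrac98\mu\ge0.8w\ge1.6\alpha\ge1-\alpha,$$
which gives (3). From now on assume $W<Z$. In particular $w$ and $\mu$ are bounded by absolute constants.

• *Bounding the optimum.* Let $K$ be the set of hyperedges covered by an optimal solution, so $|K|=\mathrm{OPT}$. Let
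$$w_K=\frac1{\mathrm{OPT}}\sum_{E\in K}\bigl(1-e^{-s_p(E)}\bigr).$$
For each $E\in K$, choose an incidence $(v,E)$ with $v$ in the optimal solution. We bound $\sum_{E\in K}e^{-s_p(E)}$ by Lemma 3. Closed incidences contribute at most $\epsilon\,\mathrm{OPT}$, buffered ones at most $k\epsilon\tau$, and dropped ones at most $k\tau$. Therefore
$$w_K\ge1-\alpha-2\epsilon.\tag{4}$$
Since $w\ge w_K$, this proves (2).

• *The second-order gain in one level.* Let level $j$ have mass $\kappa>0$. Consider the moment in its most recent build when mass $\kappa/2$ had been added. Let $\lambda$ be the threshold of the pass that adds the next bit of mass. Let $A_E\le1$ be the value of $e^{-s_j(E)}$ at that moment, and let $z_E$ be the load added to $E$ afterwards. The second half of the build gains
$$u_{j,E}=A_E(1-e^{-z_E})$$
on $E$. For a level of mass zero, put $u_{j,E}=0$.

Every node raised in the second half was not full when the pass with threshold $\lambda$ began. Its gain was then at most $e^\epsilon\lambda$, by the previous pass or because $\lambda\ge N$. Gains do not increase, so
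$$\sum_EA_Ez_E\le e^{\epsilon}\lambda\kappa/2.$$
The first half gains at least $e^{-\epsilon}\lambda\kappa/2$, and thus at least $e^{-2\epsilon}\sum_EA_Ez_E$. Moreover,
$$A_Ez_E=-A_E\ln(1-u_{j,E}/A_E)\ge u_{j,E}+u_{j,E}^2/2.$$
Adding the gains of the two halves gives
$$W_j-W_{j-1}\ge e^{-2\epsilon}\sum_E\bigl(2u_{j,E}+u_{j,E}^2/2\bigr).\tag{5}$$
The rate bound used for (1) also gives $\sum_Eu_{j,E}\ge e^{-\epsilon}\tau\kappa/2$.

• *Summing over the levels.* Let $\gamma=\sum_{j,E}u_{j,E}/\mathrm{OPT}$, and let $\gamma_K$ be the part of this sum with $E\in K$. Then $\gamma\ge e^{-\epsilon}\mu/2$ and $w-w_K\ge\gamma-\gamma_K$. With (4), this gives
$$w\ge1-\alpha+(\gamma-\gamma_K)-2\epsilon.$$
Sum (5) over $j$, and apply Cauchy–Schwarz to the $p\cdot\mathrm{OPT}$ terms with $E\in K$. This gives
$$w\ge2\gamma+\frac{\gamma_K^2}{2p}-O(\epsilon).$$
Add these two bounds, using $\gamma_K^2\ge\gamma_K/2-1/16$ and $\gamma-\gamma_K\ge(\gamma-\gamma_K)/(4p)$. The result is
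$$2w\ge1-\alpha+\Bigl(2+\frac1{4p}\Bigr)\gamma-\frac1{32p}-O(\epsilon).$$
Now (3) follows from $\gamma\ge e^{-\epsilon}\mu/2$. ∎

### 3.3 Combining the Thresholds

Let $x_\tau$ be the solution of run $\tau$, and let $m_\tau$ be its mass. To answer a query, solve
$$V=\max\Bigl\{\sum_\tau\theta_\tau V_\tau\ :\ \theta\ge0,\ \ \sum_\tau\theta_\tau\le1,\ \ \sum_\tau\theta_\tau m_\tau\le k\Bigr\}.\tag{6}$$
Some optimum has at most two nonzero coefficients, so enumeration takes polylogarithmic time. A value query returns $V$. A solution query rounds $\sum_\tau\theta_\tau x_\tau$ as in Lemma 1, using prefix sums stored with each level.

**Theorem 1.** For every integer $1\le p\le\log_2N$, dynamic $k$-cover has an algorithm with ratio $\frac12+\frac1{100p}$ and amortized update time $N^{1/p}\,\mathrm{polylog}\,N$. Updates and value queries are deterministic. A value query takes $\mathrm{polylog}\,N$ time, and a solution query takes $O(k\log N)+\mathrm{polylog}\,N$ time. The guarantees hold for adaptively chosen updates.

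*Proof.* There are $O(\epsilon^{-1}\log N)$ runs, so Lemma 4 gives the update time. By concavity and Lemmas 1 and 5, the rounded set satisfies $V\le\mathbb E\,\mathrm{Cov}(S)\le\mathrm{OPT}$. The state never depends on random bits, so adaptivity has no effect. It remains to bound $V$ from below, and we may assume $\mathrm{OPT}\ge1$.

Let $\tau_-$ be the largest threshold with $\alpha\le0.45$. Let $\tau_+$ be the smallest with $\alpha\ge0.55$. Lemma 6 applies to all thresholds from $\tau_-$ to $\tau_+$. For these thresholds, $V_\tau/\mathrm{OPT}=w-O(p\epsilon)$.

- If $m_{\tau_+}\ge k$, scale that run to mass $k$. By (1), $V/\mathrm{OPT}\ge0.55-O(p\epsilon)$.
- If $m_{\tau_-}\le k$, use that run alone. By (2), $V/\mathrm{OPT}\ge0.55-O(p\epsilon)$.
- Otherwise, two consecutive thresholds in this range have masses on opposite sides of $k$. Take their convex combination of mass $k$.

In the last case, let $\alpha$ belong to the smaller threshold. The other threshold has parameter $\alpha+O(\epsilon)$, and the weighted average of $\mu$ is at least $\alpha$. Averaging (3) gives
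$$\frac{2V}{\mathrm{OPT}}\ge1+\frac\alpha{8p}-\frac1{32p}-O(p\epsilon)\ge1+\frac1{40p}-O(p\epsilon).$$

In every case, $V/\mathrm{OPT}\ge\frac12+\frac1{80p}-O(p\epsilon)$. A small enough $c_*$ makes the error term at most $\frac1{400p}$. ∎

## 4 Lower Bound

The notation of this section is independent of Section 3. Let $\psi(\beta)=1-\beta+\beta\ln\beta$. For an integer $P\ge2$, define
$$\beta_j=\frac{2j-1}{2P},\qquad\rho_P=\frac{P+1}{4P}+\frac1P\sum_{j=1}^P\psi(\beta_j).$$
The function $\psi$ is convex and $\int_0^1\psi=\frac14$. Its midpoint sum is therefore at most $\frac14$, so
$$\rho_P\le\frac12+\frac1{4P}.$$
Direct evaluation gives $\rho_2=0.5938\ldots<0.594$.

We construct a slowly changing sequence of hypergraphs from a formula. If the formula is satisfiable, one of them can be covered completely. Otherwise none can be covered beyond a fraction close to $\rho_P$.

### 4.1 Tilings from Orthogonal Vectors

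Call $a,b\in\{0,1\}^d$ *orthogonal* if $a_ib_i=0$ for all $i$. Let $D=\lceil\sqrt d\,\rceil$, let $q$ be a prime with $d<q\le2d$, and let $\Omega=\mathbb F_q^{D+3}$.

**Lemma 7.** To each $b\in\{0,1\}^d$ one can assign a coloring $\chi_b:\Omega\to\mathbb F_q$ with color classes of equal size. To each $a\in\{0,1\}^d$ one can assign a list $\mathcal T_a$ of at most $q^{3D}$ *tiles*, each a subset of $\Omega$ of size $q^2$. Both are computable in time $q^{O(D)}$, and they satisfy the following.

1. If $a$ and $b$ are orthogonal, each color class of $\chi_b$ is partitioned by $q^D$ tiles of $\mathcal T_a$.
2. Otherwise, for every $T\in\mathcal T_a$ and $C\subseteq\mathbb F_q$, at most a $(|C|+2D)/q$ fraction of $T$ has its color in $C$.

*Proof.* Pad $a$ and $b$ with zeros and arrange them as $D\times D$ arrays. Let $A_i$ and $B_i$ be the polynomials of degree less than $D$ with $A_i(j)=a_{ij}$ and $B_i(j)=b_{ij}$ for $j\in[D]$. Write $A(r)$ and $B(r)$ for the vectors of their values at $r$. Put
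$$Q(r)=\langle A(r),B(r)\rangle.$$
This polynomial has degree at most $2D-2$. Since $q>D$, it vanishes on $[D]$ exactly when $a$ and $b$ are orthogonal.

Write a point of $\Omega$ as $(r,s,m,\xi)$, with $m\in\mathbb F_q^D$ and $r,s,\xi\in\mathbb F_q$. Its color is
$$\chi_b(r,s,m,\xi)=\xi-\langle m,B(r)\rangle.$$
The classes clearly have equal size.

A tile of $\mathcal T_a$ is specified by three objects: a polynomial $z$ of degree at most $2D-2$ that vanishes on $[D]$, a vector $u\in\mathbb F_q^D$, and a polynomial $z'$ of degree less than $D$. There are at most $q^{3D}$ choices. The tile is
$$T(z,u,z')=\bigl\{\bigl(r,\ s,\ sA(r)+u,\ s\,z(r)+z'(r)\bigr):r,s\in\mathbb F_q\bigr\}.$$
Its point indexed by $(r,s)$ has color
$$s\bigl(z(r)-Q(r)\bigr)+z'(r)-\langle u,B(r)\rangle.\tag{7}$$

Suppose $a$ and $b$ are orthogonal, and fix a color $c$. For each $u$, take $z=Q$ and $z'(r)=\langle u,B(r)\rangle+c$. By (7), the whole tile has color $c$. A point of color $c$ is determined by $(r,s,m)$. It lies in exactly one of these tiles, the one with $u=m-sA(r)$. This proves item 1.

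Suppose they are not orthogonal. Then $z-Q$ is a nonzero polynomial for every allowed $z$, so it has at most $2D-2$ roots. For every other $r$, the color (7) is uniform as $s$ varies. This proves item 2. ∎

### 4.2 The Hard Hypergraphs

Fix $p\ge1$, $P=p+1$ and $\eta>0$. Let $\varphi$ have $n$ variables and $d=\Theta(n)$ clauses, repeating clauses if necessary. Throughout, $o(\cdot)$ refers to $n\to\infty$. Let $(U,\mathcal F,t)$ be given by Lemma 2, and let $L\le n/(2p)$ be a block length to be chosen later.

For a partial assignment $\sigma$, let $\mathrm{vec}(\sigma)\in\{0,1\}^d$ mark the clauses in which $\sigma$ makes no literal true. Assignments to complementary sets of variables together satisfy $\varphi$ exactly when their vectors are orthogonal.

For each level $\ell\in[P]$, call the last $(\ell-1)L$ variables its *tail* and the others its *head*. Fix a set $C_\ell\subseteq\mathbb F_q$ of $\lceil q/\ell\rceil$ colors. In particular $C_1=\mathbb F_q$.

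Every full assignment $\sigma$ now defines a hypergraph $\mathcal H_\sigma$.

**Hyperedges.** There is one hyperedge for each tuple
$$\omega=(\omega_1,\dots,\omega_P),\qquad\omega_\ell\in\Omega\times U\times[\ell^2].$$
The *color* of $\omega_\ell$ is $\chi_b$ applied to its $\Omega$-component, where $b$ is the vector of $\sigma$ restricted to the head of level $\ell$. The *type* of $\omega$ is the largest $\ell$ for which the color of $\omega_\ell$ lies in $C_\ell$. The number of hyperedges is $M=2^{o(n)}$, since $q^{O(D)}=2^{O(\sqrt n\log n)}$.

**Nodes.** A node of level $\ell$ is specified by an assignment $\sigma'$ to the tail of that level, a tile $T\in\mathcal T_{\mathrm{vec}(\sigma')}$, a set $Y\in\mathcal F$, and an index $i\in[\ell^2]$. It belongs to $\omega$ exactly when
$$\omega_\ell\in T\times Y\times\{i\}\qquad\text{and}\qquad\mathrm{type}(\omega)\le\ell.$$
Level $\ell$ has $2^{(\ell-1)L+o(n)}$ nodes. The node set does not depend on $\sigma$.

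**Budget.** Set
$$k=tq^D\sum_{\ell=1}^P\ell^2|C_\ell|=tq^{D+1}\Bigl(\frac{P(P+1)}2+o(1)\Bigr).\tag{8}$$

### 4.3 The Analysis

**Lemma 8.** If $\sigma$ satisfies $\varphi$, then $\mathrm{OPT}(\mathcal H_\sigma)=M$. If $\varphi$ is unsatisfiable, then $\mathrm{OPT}(\mathcal H_\sigma)\le(\rho_P+P\eta+o(1))M$ for every $\sigma$.

*Proof.*

• *The satisfiable case.* At level $\ell$, take $\sigma'$ to be the tail of $\sigma$. By Lemma 7, some $q^D|C_\ell|$ tiles cover all points with color in $C_\ell$. Combine each of them with the $t$ sets that cover $U$ and with all $\ell^2$ indices. These nodes cover every hyperedge of type $\ell$. Over all levels, they number $k$.

• *The unsatisfiable case.* Take at most $k$ nodes, with $k_\ell$ of them at level $\ell$. Put
$$y_\ell=\frac{k_\ell}{tq^{D+1}\ell^2}.$$
By (8),
$$\sum_\ell\ell^2y_\ell\le\frac{P(P+1)}2+o(1).\tag{9}$$

Choose $\omega$ uniformly. The colors of its coordinates are independent and uniform, so
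$$\Pr[\mathrm{type}(\omega)=j]=\frac1j\prod_{\ell>j}\Bigl(1-\frac1\ell\Bigr)+o(1)=\frac1P+o(1).$$

Condition on type $j$. Only nodes of levels $\ell\ge j$ can cover $\omega$, and the coordinates remain independent. For $\ell\ge j$, the color of $\omega_\ell$ is conditioned to lie in a set $C$, which is either $C_\ell$ or its complement. In both cases $|C|\ge q/(2P)$ for large $n$.

No head and tail together satisfy $\varphi$. So by item 2 of Lemma 7, the $\Omega$-component of $\omega_\ell$ lies in any given tile of level $\ell$ with probability at most
$$q^{-(D+1)}\Bigl(1+\frac{2D}{|C|}\Bigr)=q^{-(D+1)}(1+o(1)).$$

Let $J$ count the chosen level-$\ell$ nodes whose tile and index both match $\omega_\ell$. Then $\mathbb EJ/t\le y_\ell+o(1)$. The $U$-component of $\omega_\ell$ is uniform and independent of its other two components. By Lemma 2 and Jensen's inequality, level $\ell$ covers $\omega$ with probability at most
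$$\mathbb E\bigl[1-e^{-J/t}\bigr]+\eta\le1-e^{-y_\ell}+\eta+o(1).$$

Given the type, these events depend on different coordinates and are independent. The covered fraction is therefore at most
$$\frac1P\sum_{j=1}^P\Bigl(1-\exp\Bigl(-\sum_{\ell\ge j}y_\ell\Bigr)\Bigr)+P\eta+o(1).$$

For every $\beta>0$ and every $y$, the tangent bound $1-e^{-y}\le\psi(\beta)+\beta y$ holds. Apply it with $\beta_j$ to the $j$-th term. Since $\sum_{j\le\ell}\beta_j=\ell^2/(2P)$, the average above is at most
$$\frac1P\sum_j\psi(\beta_j)+\frac1{2P^2}\sum_\ell\ell^2y_\ell.$$
By (9), this is at most $\rho_P+o(1)$. ∎

**Theorem 2.** Assume SETH. Fix an integer $p\ge1$ and constants $\rho>\rho_{p+1}$, $0<\delta<1/p$ and $\Gamma\ge1$. No randomized algorithm for dynamic $k$-cover with ratio $\rho$ processes every sequence of $m$ updates and queries in expected total time
$$O\bigl(N^\Gamma+m\,N^{1/p-\delta}\bigr).$$
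This holds even for sequences fixed in advance that only insert and delete whole nodes, with $k$ and the number of hyperedges both $N^{o(1)}$.

*Proof.* Suppose such an algorithm exists. Choose $\eta$ and $\rho'$ with $\rho_P+P\eta<\rho'<\rho$. Let $L=\lfloor n/(2\Gamma p)\rfloor$. All the hypergraphs $\mathcal H_\sigma$ fit within a common bound $N=2^{pL+o(n)}$. Both $k$ and $M$ are $2^{o(n)}=N^{o(1)}$.

• *The update sequence.* The incidences of level $P$ do not depend on $\sigma$. For $\ell\le p$, the incidences of level $\ell$ depend on $\sigma$ only through the condition $\mathrm{type}(\omega)\le\ell$. This condition involves only the colors at levels above $\ell$. Hence it depends only on the first $n-\ell L$ variables.

Insert level $P$ once. Enumerate the assignments to the first $n-L$ variables in lexicographic order. Whenever the assignment to the first $n-\ell L$ variables changes, delete level $\ell$ and insert its new version. Make one query for each enumerated assignment. Every $\mathcal H_\sigma$ is then queried.

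Level $\ell\le p$ is inserted $2^{n-\ell L}$ times and has at most $2^{(\ell-1)L+o(n)}$ incidences. Thus $m\le2^{n-L+o(n)}$, and each operation can be generated in $2^{o(n)}$ time.

• *Deciding $\varphi$.* For value queries, run $O(n)$ independent cop and take the median answer to each query. With probability at least $0.9$, all medians are valid. By Lemma 8, one of them exceeds $\rho'M$ exactly when $\varphi$ is satisfiable.

For solution queries, compute the coverage of each returned set in $2^{o(n)}$ time. If $\varphi$ is unsatisfiable, this never exceeds $\rho'M$. At a satisfying assignment, it exceeds $\rho'M$ with probability at least $\rho-\rho'$, because it is at most $M$ and has mean at least $\rho M$. A constant number of repetitions suffices.

• *Running time.* The expected total time is at most
$$2^{o(n)}\bigl(2^{\Gamma pL}+2^{n-L}\,2^{L-\delta pL}\bigr)\le2^{(1-\delta/(2\Gamma))n+o(n)}.$$
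By Markov's inequality, we may stop after a constant multiple of this bound and keep bounded error. The saving $\delta/(2\Gamma)$ does not depend on the clause density. This contradicts SETH. ∎

### 4.4 Comparison to Earlier Constructions

The polynomial $Q$ is from the protocol of Aaronson and Wigderson [1], which Abboud, Rubinstein and Williams [3] turned into hardness of approximation. The mask $u$ and the challenge $s$ adapt a device from zero-knowledge sumcheck protocols [6]. Here, masking spreads the honest messages evenly over all accepted messages, and this produces the tiling.

Nested regions with increasing set sizes follow the communication lower bound of Feldman, Norouzi-Fard, Svensson and Zenklusen [13]. Traversing a tree of instances follows Chen and Peng [8], who also obtain a near-linear oracle bound at ratio $0.584$. Those proofs withhold information from the algorithm, whereas our hypergraphs are fully visible. Kapralov, Post and Vondrák [16] earlier combined Lemma 2 with a staged instance to obtain a $\frac12$ bound for online allocation.

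## 5 Extensions

**The time–quality trade-off.** For $0<\delta<1$, let $\rho^*(\delta)$ be the supremum of the ratios achievable with amortized time $N^{\delta+o(1)}$ per update and value query.

**Corollary 1.** Under SETH,
$$\frac12+\frac\delta{200}\le\rho^*(\delta)\le\frac12+\frac\delta4.$$
The largest constant ratio achievable in amortized time $N^{o(1)}$ is exactly $\frac12$.

*Proof.* For the lower estimate, apply Theorem 1 with $p=\lceil1/\delta\rceil\le2/\delta$. For the upper estimate, apply Theorem 2 with $p=\lceil1/\delta\rceil-1$, for which $1/p>\delta$ and $p+1\ge1/\delta$. The last claim follows by letting $\delta$ tend to zero, and by taking $p=\lfloor\log_2N\rfloor$ in Theorem 1. ∎

**$k$-Dominating set.** Suppose each vertex dominates itself and its out-neighbors. An edge update changes at most two incidences, so Theorem 1 applies to directed and undirected graphs.

Theorem 2 carries over to directed graphs. Represent each incidence $(v,E)$ by an arc from $v$ to a vertex for $E$. The optimum changes by at most $k$, and $k=o(M)$ in our construction.

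## 6 Conclusion

Under SETH, fully dynamic $k$-cover has approximation threshold $\frac12$ for subpolynomial time per operation. An advantage of $\epsilon$ over this threshold costs $N^{\Theta(\epsilon)}$ time for small $\epsilon$, and the greedy ratio costs essentially a full recomputation.

Three questions remain. The constants in Corollary 1 do not match. Our integral solutions need randomness, although the estimate and the fractional solution do not. Finally, we do not know the best ratio when only whole hyperedges are updated and an update to $E$ may take time $|E|\cdot N^{o(1)}$.
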